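# On the Number of Images a Caption Is Worth in Multi-modal Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-modal contrastive learning is often explained as self-supervised learning in which images that share a caption form a positive pair. Zhang, Wang and Wang (2023) proved this for the spectral loss, where the law of two images per caption determines the optimal visual representation. We ask how many images per caption are needed for the loss that CLIP actually uses. In any fixed embedding dimension $k\ge3$ and at inverse temperature $\beta$, the answer is $\sqrt\beta$, up to logarithmic factors. Below this threshold, two caption distributions can induce exactly the same law on $m$-tuples of images, while CLIP's linear probe is nearly perfect on one and nearly at chance on the other. Between $\sqrt\beta$ and $\beta$, the tuple law determines CLIP, but it must be known to precision $\exp(-\tilde\Theta(\beta/m))$. With $\tilde O(\beta)$ images per caption, a simple image-only objective reproduces CLIP. For unnormalized encoders, no finite number of images suffices.

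## 1 Introduction

Multi-modal contrastive learning (MMCL), represented by CLIP (Radford et al., 2021), learns visual features by matching images with captions. Zhang, Wang and Wang (2023) gave an appealing account of what the captions contribute. Draw a caption, and then draw two images independently given that caption. For the spectral loss, they showed that MMCL has the same optimal visual features as self-supervised contrastive learning (SSCL) on these *text-induced positive pairs*. On this account, language is a data augmentation.

CLIP, however, minimizes a symmetric cross entropy, which that theorem does not cover. Image-only methods are also not limited to pairs: StableRep (Tian et al., 2023) generates several images from each caption and trains on the resulting groups. This suggests a quantitative question.

> *Suppose the captions are hidden, and we only see groups of $m$ images that share a caption. How large must $m$ be for any method to recover the visual representation that CLIP would have learned?*

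For the spectral loss, $m=2$ suffices. We show that for CLIP the answer is set by the inverse temperature $\beta$. The table gives the worst case in fixed dimension $k\ge3$, omitting powers of $\log\beta$.

| Images per caption | Does the law of the groups determine a near-optimal CLIP encoder? |
|---|---|
| $m\ll\sqrt\beta$ | No, even if the law is known exactly |
| $\sqrt\beta\ll m\ll\beta$ | Yes, and the required precision is $e^{-\beta/m}$ |
| $m\gg\beta$ | Yes, by running CLIP with each caption replaced by its group |

Our contributions are the following.

- We prove that $\tilde O(k^{5/2}\sqrt\beta/\varepsilon)$ images per caption determine the CLIP loss of every competitive image encoder to within $\varepsilon$. There is no assumption on the data and no dependence on the number of images or captions.
- We prove lower bounds that match in $\beta$, both for the group size and for the precision. They hold on data with arbitrarily small labeling error and third singular value, on which the spectral loss gives a perfect probe. The gap in CLIP's probing error is nearly $1/2$.
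- We give an explicit image-only objective that reproduces CLIP with $\tilde O(\min\{\beta^2,k^2\beta\}/\varepsilon^2)$ images per caption.

## 2 Related Work

**Spectral Theory of Contrastive Learning.** HaoChen et al. (2021) introduced the spectral loss and its linear probing guarantee. Zhang et al. (2023), the work closest to ours, extended both to two modalities and proved the reduction to text-induced pairs. Tan et al. (2024) interpret CLIP as generalized spectral clustering on the bipartite image–text graph, and Nakada et al. (2023) relate linear MMCL to singular value decompositions. These last two descriptions keep the captions.

**Theory of the CLIP Loss.** Chen et al. (2023) study zero-shot transfer, Oko et al. (2025) approximate sufficiency, and Gui et al. (2025) adaptation to intrinsic dimension. Bangachev et al. (2026) study the dimension needed for retrieval. StableRep and SynCLR (Tian et al., 2023; 2024) choose the number of images per caption empirically. We know of no earlier bound on the number needed to reproduce CLIP.

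**Learning from Grouped Samples.** Groups of images are samples from a mixture whose components are captions. Li et al. (2015) learn such mixtures when the components lie in a low-dimensional subspace, which we do not assume. For mixtures of coins, Tian, Kong and Valiant (2017) and Vinayak et al. (2019) obtain sharp trade-offs between the size and the number of groups. We borrow two techniques from this literature: moment matching (see also Wu and Yang, 2019) and the control of Bernstein coefficients. We also use the amplitude estimation kernel of Brassard et al. (2002) in the manner of the polynomial method (Beals et al., 2001), cutting planes driven by statistical queries (cf. Feldman et al., 2017), and the parametrization of monotone sets by Minty (1962).

## 3 Recovery Theory of CLIP from Groups of Images

### 3.1 Mathematical Formulation

Let $P$ be a distribution on a finite set of image–caption pairs $(x,y)\in\mathcal X\times\mathcal Y$, with positive marginals $P_V$ and $P_L$. Write $p_y=P(\cdot\mid y)$. Encoders $f:\mathcal X\to\mathbb R^k$ and $g:\mathcal Y\to\mathbb R^k$ define the score $s(x,y)=f(x)\cdot g(y)$. The CLIP loss, Eq. 1 of Zhang et al. (2023), is
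$$
\mathcal L(f,g;P)=\mathbb E_P\big[a(y)+b(x)-2s(x,y)\big],
$$
$$
a(y)=\log\mathbb E_{x\sim P_V}e^{s(x,y)},\qquad b(x)=\log\mathbb E_{y\sim P_L}e^{s(x,y)}.
$$
The encoders are *normalized* if $\|f(x)\|=1$ and $\|g(y)\|=\beta$ everywhere, so the inverse temperature $\beta\ge2$ is absorbed into $g$. The loss of a normalized image encoder is
$$
\mathcal L(f;P)=\min_{g\text{ normalized}}\mathcal L(f,g;P).
$$
Constant encoders have loss $0$, so the optimal loss is at most $0$. A *$\gamma$-minimizer* has loss within $\gamma$ of the infimum.

The *text-induced $m$-tuple law* is
$$
T_m(P)=\mathbb E_{y\sim P_L}\,p_y^{\otimes m}.
$$
Thus $T_2(P)$ is the text-induced graph of Zhang et al. Any method that sees only independent groups of $m$ images, with or without further augmentation, accesses $P$ through $T_m(P)$.

We keep three more of their quantities. The probing error $\mathcal E(f)$ is the least error of a classifier $\arg\max_i(f(x)^\top B)_i$, with ties broken by a fixed order. The labeling error $\alpha$ is the probability that an image and its caption have different labels. The singular values of the matrix $P(x,y)/\sqrt{P_V(x)P_L(y)}$ are $\sigma_1\ge\sigma_2\ge\cdots$.

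We write TV for total variation distance. Unless stated otherwise, $C$ is a sufficiently large absolute constant.

### 3.2 A Caption-wise View of the CLIP Loss

The term $b(x)$ couples all captions. Our first result decouples them and expresses the loss through nonnegative costs.

**Theorem 3.1 (Decoupling).** *Fix $P$ and a normalized $f$. There are a number $H_0\le3+2k\log(5\beta)$, a function $\ell_0$, and a nonempty compact family $\mathcal H$ of functions $\mathcal X\to[0,18\beta]$, each of the form $\ell_0-2\theta\cdot f+\mathrm{const}$ with $\|\theta\|=\beta$, such that the following holds. With $\Psi(p)=\min_{\ell\in\mathcal H}\mathbb E_p\ell$, every $P'$ with image marginal $P_V$ satisfies*
$$
\mathcal L(f;P')\le\mathbb E_{y\sim P'_L}\Psi(p'_y)-H_0,
$$
*and equality holds for $P'=P$.*

*Proof.* Let $g$ be optimal for $(f,P)$, and let $b$ be the associated function above. For $\|\theta\|=\beta$ put
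$$
\Lambda(\theta)=\log\mathbb E_{P_V}e^{\theta\cdot f},\qquad Z(\theta)=\mathbb E_{P_V}e^{\theta\cdot f-b},
$$
$$
\varphi_\theta(x)=\Lambda(\theta)+b(x)-2\theta\cdot f(x)+Z(\theta)-1.
$$
We use the inequality $\log u\le b-1+ue^{-b}$, familiar from variational bounds on mutual information (Poole et al., 2019). It gives $\mathcal L(f,g';P')\le\mathbb E_{P'}\varphi_{g'(y)}(x)$, with equality at $(g',P')=(g,P)$. Hence
$$
\mathcal L(f;P')\le\mathbb E_{y\sim P'_L}\min_\theta\mathbb E_{p'_y}\varphi_\theta,
$$
with equality at $P'=P$.

We have $|\varphi_\theta-Z(\theta)+1|\le4\beta$. Since $\mathbb E_{P_L}Z(g(y))=1$, some $\theta$ has $Z(\theta)\le1$. The minimum is therefore unchanged if we require $Z(\theta)\le9\beta$, and then $-5\beta\le\varphi_\theta\le13\beta$.

Partition the unit sphere into at most $(5\beta)^k$ cells of diameter at most $1/\beta$. Let $q(x)$ be the $P_V$-mass of the images mapped to the cell of $f(x)$. Both $\theta\cdot f$ and $b$ vary by at most $1$ within a cell. With $u=\theta\cdot f(x)-b(x)$, we obtain
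$$
\Lambda(\theta)-\theta\cdot f(x)\ge\log q(x)-1,\qquad Z(\theta)-1-u\ge q(x)e^{u-2}-1-u\ge\log q(x)-2.
$$
So $\varphi_\theta\ge-h$, where $h=\min\{5\beta,\,3+2\log(1/q)\}$. Take $\mathcal H=\{\varphi_\theta+h:Z(\theta)\le9\beta\}$ and $H_0=\mathbb E_{P_V}h$. The bound on $H_0$ holds because $\mathbb E\log(1/q)$ is the entropy of the partition. ∎

The costs range up to $18\beta$, but for a competitive encoder their average is only $O(k\log\beta)$. So we need to estimate averages that lie near the endpoint of their range. Both sampling and polynomial approximation are more accurate there, and this saves a square root in $\beta$ over a generic Lipschitz argument.

### 3.3 Guarantees for Recovering CLIP

**Theorem 3.2.** *Let $\varepsilon\in(0,1)$ and*
$$
m_+=Ck^{5/2}\varepsilon^{-1}\sqrt\beta\,\log^3(k\beta/\varepsilon).
$$
*Let $P$ and $P'$ have the same image marginal, and let $m\ge m_+$. Every normalized $f$ with $\mathcal L(f;P)\le1$ satisfies*
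$$
\mathcal L(f;P')\le\mathcal L(f;P)+\varepsilon+\exp\!\Big(\frac{m_+^2}{m}+Ck\log^3\frac{k\beta}{\varepsilon}\Big)\,\mathrm{TV}\big(T_m(P),T_m(P')\big).
$$

This gives an image-only procedure. Given $T_m(P)$, choose any $P'$ with the same $m$-tuple law and minimize the CLIP loss on $P'$. Applying the theorem in both directions shows that the result is a $2\varepsilon$-minimizer for $P$.

### 3.4 Discussion

Theorem 3.2 differs from the spectral equivalence in two respects.

1) **Temperature.** The group size grows with $\beta$. Section 4 shows that this is necessary.

2) **Dimension.** We do not claim that the factor $k^{5/2}$ is optimal. The next result shows that it cannot be removed altogether.

**Proposition 3.3.** *There is an absolute constant $c>0$ such that, if $k\ge\beta^2$ and $1\le m\le c\beta$, there are $P,P'$ with $T_m(P)=T_m(P')$ and a normalized $f$ with $\mathcal L(f;P)\le1$ and $\mathcal L(f;P')\ge\mathcal L(f;P)+1$.*

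## 4 Formal Separation between CLIP and Image-only Learning

### 4.1 Identical Groups with Opposite Downstream Behavior

**Theorem 4.1.** *Fix $k\ge3$ and $\varepsilon\in(0,1/4)$. Let $\beta$ be sufficiently large, and put $\beta_*=\beta/(\log\beta)^{21k}$. For every $1\le m\le\beta_*$ there are distributions $P,P'$ with the same uniform image marginal and the same balanced binary image labels, such that:*

1. *$\mathrm{TV}(T_m(P),T_m(P'))\le e^{-\beta_*/m}$. If $m\le\sqrt{\beta_*}$, then $T_m(P)=T_m(P')$.*
2. *On both, $\alpha\le\varepsilon$ and $\sigma_3\le\varepsilon$, and every minimizer of the spectral loss in dimension $k$ has probing error $0$.*
3. *On $P$, every $\varepsilon^2/20$-minimizer $(f,g)$ of the CLIP loss has $\mathcal E(f)\le\varepsilon$.*
4. *On $P'$, every $\varepsilon^2/20$-minimizer $(f,g)$ of the CLIP loss has $\mathcal E(f)\ge1/2-\varepsilon$.*

*Parts 3 and 4 hold for minimization over any class of encoder pairs into $\mathbb R^k$ that contains the normalized ones.*

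In particular, no property of the text-induced graph predicts CLIP's probing error in general. For unconstrained encoders, $\beta$ is only a parameter of the construction and can be taken arbitrarily large. The separation then holds with identical $m$-tuple laws for every finite $m$.

For normalized encoders, the failure in part 4 extends beyond linear probes. The proof pairs the two classes so that paired embeddings are at average distance at most $2\pi\varepsilon$. Every $1$-Lipschitz readout therefore has nearly the same mean on both classes.

The two theorems together determine the required precision.

**Corollary 4.2.** *Fix $k\ge3$ and $\gamma\in(0,1/500]$. Let $t(m)$ be the infimum of $\mathrm{TV}(T_m(P),T_m(P'))$ over pairs that have the same image marginal and for which $\mathcal L(\cdot;P)$ and $\mathcal L(\cdot;P')$ have no common $\gamma$-minimizer. There is $A=A(k)$ such that, for large $\beta$:*

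- *$t(m)=0$ when $m\le\sqrt\beta/\log^A\beta$;*
- *when $\sqrt\beta\log^A\beta\le m\le\beta/\log^A\beta$,*
$$
\frac{\beta}{m\log^A\beta}\le\log\frac1{t(m)}\le\frac{\beta\log^A\beta}{m}.
$$

### 4.2 A Data Generation Model with Twin Images

The images form $n$ pairs of *twins* $x,\bar x$ with opposite labels $c(x)=-c(\bar x)\in\{\pm1\}$. One may think of the same scene containing two different objects. Let $N=2n$, let $U$ be uniform on all images, and let $U_c$ be uniform on class $c$. For a small constant $\rho$, there are two kinds of captions.

**Class captions** $y_+,y_-$ each have probability $(1-\rho)/2$. The caption $y_c$ has label $c$, and
$$
p_{y_c}=(1-\rho)U_c+\rho U_{-c}.
$$

**Instance captions** $(x,\eta)$ have total probability $\rho$. Here $x\sim U$, and $\eta\in[0,1/2]$ is an independent *confusion rate*. The caption has label $c(x)$, and
$$
p_{(x,\eta)}=(1-\beta^{-1})\big[(1-\eta)\delta_x+\eta\delta_{\bar x}\big]+\beta^{-1}U.
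$$

The distributions $P$ and $P'$ differ only in the law of $\eta$. Under $P$ it is usually zero. Under $P'$ it is always well above $1/\beta$. The two laws have the same low-order moments, so small groups cannot tell them apart.

We choose $n$ close to the number of images that CLIP can resolve in dimension $k$. Under $P'$, confusion forces twins to lie close together. If a hyperplane separated many twins, they would all lie near it. This wastes a dimension and leaves too little room to resolve them. Appendix A specifies the parameters, and Appendix B.3 gives the proof.

## 5 Reproducing CLIP with Bags of Images

The procedure of Section 3.3 can be exponentially sensitive to errors in $T_m(P)$. With larger groups, a direct objective works.

### 5.1 Method

Draw a bag $(x_1,\dots,x_m)\sim T_m(P)$ and pair it with a uniformly chosen entry of the bag. Call this joint distribution $P^{[m]}$, and minimize the CLIP loss on it. The bag takes the place of the caption, and $g$ is an arbitrary normalized function of the bag. No text is used.

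### 5.2 Results

**Theorem 5.1.** *For every $P$, every $m$, and every normalized $f$,*
$$
0\le\mathcal L(f;P)-\mathcal L(f;P^{[m]})\le2\beta/\sqrt m .
$$
*If $\varepsilon\in(0,1)$, $m\ge Ck^2\beta\varepsilon^{-2}\log^2(k\beta/\varepsilon)$ and $\mathcal L(f;P^{[m]})\le1$, then the difference is at most $\varepsilon$. Consequently, a minimizer of the bag objective is an $\varepsilon$-minimizer for $P$ whenever*
$$
m\ge\varepsilon^{-2}\min\{4\beta^2,\ Ck^2\beta\log^2(k\beta/\varepsilon)\}.
$$

In fixed dimension $k\ge3$, the linear dependence on $\beta$ is optimal up to logarithms. Indeed, by Theorem 3.1 the bag objective is $18\beta$-Lipschitz in $T_m(P)$ with respect to TV, for a fixed image marginal. When $m\le\beta_*/\log^2\beta$, it therefore differs by $o(1)$ between the two distributions of Theorem 4.1. Those distributions have no common near-minimizer of the CLIP loss.

## 6 Conclusion

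For the spectral loss, a caption is worth two images. For CLIP in fixed dimension, it is worth about $\sqrt\beta$ images if their joint law is known exactly, and about $\beta$ if the law is known to inverse-polynomial precision. These are worst-case population results. The lower bound is asymptotic, so it does not give a numerical requirement at practical temperatures. When the dimension is unrestricted, the group size needed to determine the loss lies between orders $\beta$ and $\beta^2$, and we leave its exponent open.

## References

- Bangachev, K., Bresler, G., Kogan, J., Polyanskiy, Y. Is dimensionality a barrier for retrieval models? arXiv:2605.23556, 2026.
- Beals, R., Buhrman, H., Cleve, R., Mosca, M., de Wolf, R. Quantum lower bounds by polynomials. *J. ACM*, 2001.
- Bernstein, S. Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Math.*, 1914.
- Brassard, G., Høyer, P., Mosca, M., Tapp, A. Quantum amplitude amplification and estimation. *Contemp. Math.* 305, 2002.
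- Chen, Z., Deng, Y., Li, Y., Gu, Q. Understanding transferable representation learning and zero-shot transfer in CLIP. arXiv:2310.00927, 2023.
- Derriennic, M. M. Sur l'approximation de fonctions intégrables sur $[0,1]$ par des polynômes de Bernstein modifiés. *J. Approx. Theory*, 1981.
- Feldman, V., Guzmán, C., Vempala, S. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.
- Gui, Y., Ma, C., Ma, Z. Multi-modal contrastive learning adapts to intrinsic dimensions of shared latent variables. arXiv:2505.12473, 2025.
- HaoChen, J. Z., Wei, C., Gaidon, A., Ma, T. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.
- Li, J., Rabani, Y., Schulman, L. J., Swamy, C. Learning arbitrary statistical mixtures of discrete distributions. *STOC*, 2015.
- Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*, 1962.
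- Nakada, R., Gulluk, H. I., Deng, Z., Ji, W., Zou, J., Zhang, L. Understanding multimodal contrastive learning and incorporating unpaired data. arXiv:2302.06232, 2023.
- Oko, K., Lin, L., Cai, Y., Mei, S. A statistical theory of contrastive pre-training and multimodal generative AI. Preprint, 2025.
- Poole, B., Ozair, S., van den Oord, A., Alemi, A. A., Tucker, G. On variational bounds of mutual information. *ICML*, 2019.
- Radford, A., et al. Learning transferable visual models from natural language supervision. *ICML*, 2021.
- Tan, Z., Zhang, Y., Yang, J., Yuan, Y. Contrastive learning is spectral clustering on similarity graph. *ICLR*, 2024.
- Tian, K., Kong, W., Valiant, G. Learning populations of parameters. *NeurIPS*, 2017.
- Tian, Y., Fan, L., Isola, P., Chang, H., Krishnan, D. StableRep: Synthetic images from text-to-image models make strong visual representation learners. *NeurIPS*, 2023.
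- Tian, Y., et al. Learning vision from models rivals learning vision from data. *CVPR*, 2024.
- Vinayak, R. K., Kong, W., Valiant, G., Kakade, S. M. Maximum likelihood estimation for learning populations of parameters. *ICML*, 2019.
- Wu, Y., Yang, P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.
- Zhang, Q., Wang, Y., Wang, Y. On the generalization of multi-modal contrastive learning. *ICML*, 2023. arXiv:2306.04272.

## Appendix A. Details of the Construction in Section 4.2

Set
$$
L=\log\beta,\qquad\rho=\frac{\varepsilon^2}{20(k+5)},\qquad n=\big\lceil(\beta/L^3)^{(k-2)/2}\big\rceil,\qquad\eta_0=\frac{L^{20k}}\beta,\qquad\beta'=\frac1{16L\eta_0}.
$$
For large $\beta$ we have $N\le\beta^{k/2}$ and $\beta'\ge16\beta_*$. Put $J=m$ if $m\le\sqrt{\beta'}$, and $J=\lfloor\beta'/(8m)\rfloor$ otherwise. In both cases $1\le J\le\sqrt{\beta'}$, so
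$$
\eta_1:=8J^2L\eta_0=J^2/(2\beta')\le1/2.
$$

**Lemma A.1.** *There are finitely supported probability measures $\mu$ on $[0,\eta_1]$ and $\nu$ on $[\eta_0,\eta_1]$ with the same first $J$ moments and with $\mu(\{0\})\ge1-1/(2L)$.*

*Proof.* Let $\xi_0<\dots<\xi_J$ be the extremal points of the degree-$J$ Chebyshev polynomial $\mathrm{Ch}_J$, transported to $[\eta_0,\eta_1]$. Lagrange interpolation gives $q(0)=\sum_jw_jq(\xi_j)$ for all polynomials $q$ of degree at most $J$. The weights sum to $1$ and alternate in sign. Hence $\sum_j|w_j|=\mathrm{Ch}_J(z)$, where
$$
z=\frac{\eta_1+\eta_0}{\eta_1-\eta_0}\le1+\frac1{2J^2L}\le\cosh\frac1{J\sqrt L}.
$$
Thus $\sum_j|w_j|\le\cosh(L^{-1/2})\le1+1/L$, and $Z:=\sum_jw_j^+\le1+1/(2L)$. Take $\mu=(\delta_0+\sum_jw_j^-\delta_{\xi_j})/Z$ and $\nu=\sum_jw_j^+\delta_{\xi_j}/Z$. ∎

The distribution $P$ uses $\eta\sim\mu$, and $P'$ uses $\eta\sim\nu$. Conditional on either kind of caption, the image marginal is $U$.

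## Appendix B. Proofs

### B.1 Proof of Theorem 3.2

We need two lemmas. The first combines the amplitude estimation kernel with a coefficient bound of the kind in Vinayak et al. (2019, Lemma 4.4).

**Lemma B.1.** *For $n\ge2$ there are polynomials $w_0,\dots,w_{n-1}$ of degree less than $n$ and numbers $e_0,\dots,e_{n-1}$ with the following properties.*

*(a) For $a\in[0,1]$, the vector $(w_j(a))_j$ is a probability vector. It gives mass at least $8/\pi^2$ to $\{j:|e_j-\sqrt a|\le\pi/n\}$.*

*(b) For $h:\mathcal X\to[0,1]$ and $r\ge2n$, there are functions $W_j$ on $\mathcal X^r$ with $\mathbb E_{p^{\otimes r}}W_j=w_j(\mathbb E_ph)$ for all $p$, and $|W_j|\le\sqrt{r+1}\,e^{2n^2/r}$.*

*Proof.* (a) Let
$$
\Phi(t)=\frac{\sin^2nt}{n^2\sin^2t}=n^{-2}\sum_{|l|<n}(n-|l|)e^{2ilt}.
$$
For $a=\sin^2\phi$, put $w_j(a)=\frac12[\Phi(\pi j/n-\phi)+\Phi(\pi j/n+\phi)]$ and $e_j=\sin(\pi j/n)$. The Fourier expansion shows that the $w_j$ sum to $1$ and are polynomials of degree less than $n$ in $\cos2\phi=1-2a$.

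In each of the two terms, the two grid points adjacent to $\pm\phi$ modulo $\pi$ have total $\Phi$-mass at least
$$
\inf_{0<u<1}\frac{\sin^2\pi u}{\pi^2}\big(u^{-2}+(1-u)^{-2}\big)=\frac8{\pi^2}.
$$
The claim follows because $|\sin|$ is even, $\pi$-periodic and $1$-Lipschitz.

(b) Let $B_l(a)=\binom rla^l(1-a)^{r-l}$. By Derriennic (1981), the operator $u\mapsto\sum_l(r+1)\big(\int_0^1B_lu\big)B_l$ has the Legendre polynomial of degree $d\le r$ on $[0,1]$ as an eigenfunction, with eigenvalue $\prod_{i=1}^d\frac{r+1-i}{r+1+i}$. For $d<n\le r/2$, this eigenvalue is at least $e^{-2n^2/r}$.

So $w_j$ is the image of a polynomial $u$ with $\|u\|_2\le e^{2n^2/r}$. Each $(r+1)B_l$ is a probability density bounded by $r+1$. Therefore $w_j=\sum_lc_lB_l$ with $|c_l|\le\sqrt{r+1}\,\|u\|_2$. Define $W_j(x_1,\dots,x_r)=\mathbb Ec_S$, where $S$ counts the heads among independent coins with biases $h(x_1),\dots,h(x_r)$. ∎

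**Lemma B.2.** *Let $\mathcal G$ be a nonempty compact family of functions $\mathcal X\to[0,1]$ whose span has dimension at most $d$. Let $F(p)=\min_{h\in\mathcal G}\mathbb E_ph$ and $\delta\in(0,1/2]$. There is $n_1\le Cd^2\delta^{-1}\log^2(d/\delta)$ such that, for every $m\ge n_1$, some $W:\mathcal X^m\to\mathbb R$ satisfies*
$$
|\mathbb E_{p^{\otimes m}}W-F(p)|\le2\delta\sqrt{F(p)}+2\delta^2\ \text{ for all }p,\qquad\log\|W\|_\infty\le n_1^2/m+Cd\log^3(d/\delta).
$$

*Proof.* **An adaptive procedure.** Represent $p$ by the linear functional $u_p:h\mapsto\mathbb E_ph$ on the span of $\mathcal G$, and write $h(u)$ for the pairing. These functionals form a compact convex set $\mathcal K_0$ of dimension at most $d$. We measure volume in its affine hull. The case of a single point is trivial.

Let $\tau=\delta/(8d)$ and $t_0=\lceil d\log_2(4/\tau^2)\rceil+1$. Start from $\mathcal K=\mathcal K_0$ and perform at most $t_0$ rounds of the following step.

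- If $\sqrt h$ oscillates by at most $\delta$ on $\mathcal K$ for every $h\in\mathcal G$, choose $u\in\mathcal K$, output $\min_hh(u)$, and stop.
- Otherwise, choose $h\in\mathcal G$ with larger oscillation, obtain an estimate $e$ of $\sqrt{\mathbb E_ph}$, and intersect $\mathcal K$ with the slab $\{|\sqrt h-e|\le\tau\}$.

All choices are fixed functions of the earlier estimates. If $\mathcal K$ becomes empty or the rounds run out, output $0$.

Suppose every estimate is accurate to $\tau/2$. Then $\mathcal K$ always contains $(1-\tau^2/4)u_p+(\tau^2/4)\mathcal K_0$, so its relative volume is at least $(\tau^2/4)^d$.

On the other hand, every cut at least halves the volume. If $\sqrt h$ ranges over $[v,v']$ with $v'-v>\delta$, then $h$ has width greater than $\delta v'$ before the cut and at most $4\tau v'$ after it. The ratio is at most $1/(2d)$. A convex body of dimension at most $d$ has volume at least $1/d$ times its width times its largest cross-section, as one sees by inscribing two cones. So the slab contains at most half the volume.

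Hence $t_0$ cuts cannot occur, and the output $\hat F$ satisfies $|\sqrt{\hat F}-\sqrt{F(p)}|\le\delta$.

Now let each estimate be the median of $O(\log(t_0/\delta))$ independent values $e_j$, with $j\sim(w_j(\mathbb E_ph))_j$ and $n=\lceil2\pi/\tau\rceil$. By Lemma B.1(a) and Hoeffding's inequality, all estimates are accurate with probability at least $1-\delta^2$. As $\hat F\in[0,1]$,
$$
|\mathbb E\hat F-F(p)|\le2\delta\sqrt{F(p)}+2\delta^2.
$$

**Conversion to a function of $m$ images.** Pad with dummy draws so that there are exactly $M=O(d\log^2(d/\delta))$ draws. Then
$$
\mathbb E\hat F=\sum_{j_1,\dots,j_M}\hat F(j_1,\dots,j_M)\prod_{t=1}^Mw_{j_t}(\mathbb E_ph_t),
$$
where $h_t$ depends only on $j_1,\dots,j_{t-1}$.

Put $n_1=2nM$ and suppose $n_1\le m\le n_1^2$. Take $M$ disjoint blocks of $r=\lfloor m/M\rfloor$ images, and replace the $t$-th factor by its unbiased estimator from Lemma B.1(b) on block $t$. The resulting $W$ has mean $\mathbb E\hat F$, and
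$$
\log\|W\|_\infty\le M\log\big(n\sqrt{r+1}\big)+2n^2M/r\le2M\log n_1+n_1^2/m.
$$
If $m>n_1^2$, use only the first $n_1^2$ images. ∎

*Proof of Theorem 3.2.* Apply Theorem 3.1 to $(f,P)$. Put $R=18\beta$ and $H=4+2k\log(5\beta)$. Let $\psi$ and $\psi'$ be the averages of $\Psi$ over the captions of $P$ and $P'$. Then
$$
\psi\le H,\qquad\mathcal L(f;P')-\mathcal L(f;P)\le\psi'-\psi.
$$
Set $\gamma=\varepsilon/(8H)$ and $\delta^2=\gamma\varepsilon/(16R)$. Apply Lemma B.2 to $\mathcal H/R$ with $d=k+2$. It gives $n_1\le m_+$ and
$$
|R\,\mathbb E_{p^{\otimes m}}W-\Psi(p)|\le2\delta\sqrt{R\Psi(p)}+2\delta^2R\le\gamma\Psi(p)+\varepsilon/8.
$$
Averaging over captions, with $t=\mathrm{TV}(T_m(P),T_m(P'))$, yields
$$
(1-\gamma)\psi'\le(1+\gamma)\psi+\varepsilon/4+2R\|W\|_\infty t.
$$
Hence $\psi'-\psi\le\varepsilon+4R\|W\|_\infty t$. The bound on $\|W\|_\infty$ finishes the proof. ∎

### B.2 Proof of Proposition 3.3

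By Bernstein (1914), every polynomial of degree at most $m$ has uniform error at least $c/m$ in approximating $|\eta|$ on $[-1,1]$. By duality there are finitely supported probability measures $\mu,\nu$ on $[-1,1]$ with the same first $m$ moments and $\mathbb E_\mu|\eta|-\mathbb E_\nu|\eta|\ge c/m$.

Let $x$ be uniform on $\{\pm1\}^k$ and $f(x)=x/\sqrt k$. Give the caption $(x,\eta)$ the conditional law $\frac{1+\eta}2\delta_x+\frac{1-\eta}2\delta_{-x}$. Draw $\eta$ independently of $x$, from $\mu$ for $P$ and from $\nu$ for $P'$. The $m$-tuple laws agree, since they average the same polynomial of degree at most $m$ in $\eta$.

For normalized $g$, Jensen's inequality places both $\mathbb Ea$ and $\mathbb Eb$ between $\mathbb E_{P_V\otimes P_L}s=0$ and $\log\mathbb E_{P_V\otimes P_L}e^s\le\beta^2/(2k)$. The largest possible mean score of a positive pair is $\beta\,\mathbb E|\eta|$. So on each distribution the loss of $f$ lies in $-2\beta\,\mathbb E|\eta|+[0,1]$. The two losses differ by at least $2c\beta/m-1\ge1$. ∎

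### B.3 Proof of Theorem 4.1

The geometric input is the following lemma about low-rank matrices.

**Lemma B.3.** *Let $d\ge2$ and $0<H\le R$. Let $A$ be an $I\times I$ matrix of rank at most $d$ with $-R\le A_{ij}\le H$ and $A_{ii}\ge-H$ for all $i,j$. Then there is $I'\subseteq I$ such that $A_{ij}\ge-13H$ on $I'\times I'$ and*
$$
|I'|\ge c_d\,\frac{(H/R)^{(d-2)/2}}{\log^2(2R/H)}\,|I|,
$$
*where $c_d>0$ depends only on $d$.*

*Proof.* Scale so that $H=1$. Choose a basis of rows with maximum volume. By Cramer's rule, every row has coefficients in $[-1,1]$ in this basis. After rescaling, $A_{ij}=u_i\cdot v_j$ with $u_i,v_j\in\mathbb R^d$ of norm at most $D=\sqrt{dR}$.

Divide $[0,D]$ into $O_d(\log2R)$ dyadic intervals and one last interval contained in $[0,1/D]$. Classify the indices by the intervals containing $\|u_i\|$ and $\|v_i\|$, and keep a largest class. Let $r^2$ be the product of the upper endpoints of its two intervals. If $r^2\le8$, this class already works.

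Otherwise neither interval is the last one. Rescale the $u_i$ and $v_i$ reciprocally, so that all their norms lie in $[r/2,r]$. Since $|u_i\cdot v_i|\le1\le\|u_i\|\|v_i\|/2$, the parallelogram
$$
\Pi_i=\{au_i+bv_i:a,b\in[1,2]\}
$$
has area at least $r^2/5$. Its unit neighborhood has volume $\Omega_d(r^2)$ and lies in the ball of radius $5r$. Some point therefore belongs to an $\Omega_d(r^{2-d})$ fraction of these neighborhoods. Let $I'$ index them. The size bound follows from $r^2\le dR$.

For $i,j\in I'$ there are $a,b,a',b'\in[1,2]$ such that $\xi=au_i-a'u_j$ and $\zeta=bv_i-b'v_j$ satisfy $\|\xi+\zeta\|\le2$. Then
$$
1\ge\xi\cdot\zeta=abA_{ii}+a'b'A_{jj}-a'bA_{ji}-ab'A_{ij}\ge-12-ab'A_{ij}.
$$
Hence $A_{ij}\ge-13$. ∎

We now prove the theorem for the distributions of Appendix A. Implied constants may depend on $k$ and $\varepsilon$. Limits are taken as $\beta\to\infty$ and are uniform in $m$.

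**Part 1.** Write $p_{(x,\eta)}=p_{(x,0)}+\eta v$ with $\|v\|_1\le2$. The coefficient of $\eta^j$ in $p_{(x,\eta)}^{\otimes m}$ has $\ell_1$ norm at most $\binom mj2^j$. The terms with $j\le J$ cancel between $\mu$ and $\nu$. So the laws agree when $m\le\sqrt{\beta'}$.

Otherwise $2em\eta_1/J\le e/8<1/e$ and $J\ge\beta'/(16m)\ge\beta_*/m$. Hence
$$
\mathrm{TV}\le\tfrac12\sum_{j>J}(2em\eta_1/j)^j\le e^{-J}\le e^{-\beta_*/m}.
$$

**Part 2.** Directly, $\alpha\le2\rho$. The numbers $\sigma_i^2$ are the eigenvalues of the image–caption–image Markov operator on $L^2(U)$. It equals $(1-\rho)M_{\rm class}+\rho M_{\rm inst}$, where both operators are positive semidefinite contractions.

Both have the constant function and the label $c(\cdot)$ as eigenfunctions, and $M_{\rm class}$ vanishes on their orthogonal complement. The label has eigenvalue at least $(1-\rho)(1-2\rho)^2>\rho$. The eigenvalues on the complement are at most $\rho$. Thus $\sigma_3\le\sqrt\rho\le\varepsilon$.

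By Theorem 3.1 of Zhang et al. (2023), a spectral minimizer makes $\sqrt{P_V(x)P_L(y)}\,s(x,y)$ a best rank-$k$ approximation of the normalized co-occurrence matrix. The column space of this approximation contains the top two left singular vectors. So $c(x)$ is a linear function of $f(x)$.

**The excess loss.** For either distribution, written here as $P$, let $\iota(x,y)=\log(Np_y(x))$ and
$$
D(f,g)=\mathcal L(f,g;P)+2\mathbb E_P\iota=\mathrm{KL}(P\|Q_1)+\mathrm{KL}(P\|Q_2).
$$
Here $Q_1=(U\otimes P_L)e^{s-b}$ and $Q_2=(U\otimes P_L)e^{s-a}$ are probability distributions. For any constant $s_0$ and $s'=s-s_0$, Jensen's inequality gives
$$
D\le2\mathbb E_P[\iota-s']+2\log\mathbb E_{U\otimes P_L}e^{s'}.\tag{1}
$$

**Normalized encoders with small excess.** We use $f(x)=(\omega_x,1)/\sqrt2$ with $\omega_x\in S^{k-2}$. Distinct points $\omega_x$ will be at distance at least $\sqrt{4kL/\beta}$. Each cap $\{\omega:\pm\omega\cdot e_1\ge1-1/L\}$ holds $\Omega((\beta/L^2)^{(k-2)/2})$ such points, which exceeds $n$.

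For $v\in[0,\beta]$, choose $\phi\in[\pi/4,3\pi/4]$ with $\beta\cos(\phi-\pi/4)=v$. The caption vector $\beta(\omega_x\sin\phi,\cos\phi)$ gives image $x'$ the score
$$
v-\kappa\|\omega_x-\omega_{x'}\|^2,\qquad\kappa\in[\beta/4,\beta/2].\tag{2}
$$
For distinct points, the subtracted term lies in $[kL,2\beta]$.

*On $P$,* place class $c$ at distinct points of the cap around $ce_1$. With $\lambda=\frac12\log\frac{1-\rho}\rho$, take
$$
g(y_c)=\big(\sqrt2\,c\lambda e_1,\sqrt{\beta^2-2\lambda^2}\big),\qquad s_0=\sqrt{\beta^2/2-\lambda^2}-\tfrac12\log(4\rho(1-\rho)).
$$
Then $s'=\iota+o(1)$ uniformly on class captions.

For a caption $(x,0)$ use (2) with $v=s_0+\log N$. This gives $\mathbb E[\iota-s'\mid y]\le2$. Give all other instance captions the vector $g(y_+)$. They have total mass at most $\rho/(2L)$ and satisfy $\iota-s'\le kL$. Every caption has $\mathbb E_Ue^{s'}\le1+o(1)$. By (1),
$$
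D\le(k+4)\rho+o(1)\le\varepsilon^2/20.
$$

*On $P'$,* assign one point to each pair of twins. Take $g(y_\pm)=\beta e_k$ and $s_0=\beta/\sqrt2$. For instance captions use (2) with $v=s_0+\log n$. Then $\mathbb E[\iota-s'\mid y]$ is at most $\log2$ for class captions and at most $\log2+2$ for instance captions. Again $\mathbb E_Ue^{s'}\le1+o(1)$, so
$$
D\le2\log2+4\rho+o(1)\le2.
$$

Consequently, over any class containing the normalized encoders, an $\varepsilon^2/20$-minimizer has $D\le\varepsilon^2/10$ on $P$ and $D\le3$ on $P'$. The rest of the proof uses no bound on the norms.

**Part 3.** Classify $x$ by the larger of $s(x,y_+)$ and $s(x,y_-)$. If an image $x$ of class $c$ is misclassified, then $Q_1(x,y_c)\le Q_1(x,y_{-c})$. But $P(x,y_c)-P(x,y_{-c})=(1-\rho)(1-2\rho)/N$. Pinsker's inequality gives
$$
(1-\rho)(1-2\rho)\,\mathcal E(f)\le\|P-Q_1\|_1\le\sqrt{2D}\le\varepsilon/\sqrt5.
$$
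So $\mathcal E(f)\le\varepsilon$.

**Part 4.** Assume $D\le3$ on $P'$. We prove the following.

> **Claim.** Every hyperplane through the origin meets fewer than $2\varepsilon n$ of the $n$ segments $[f(x),f(\bar x)]$.

If a probe classifies both twins correctly, its decision hyperplane meets their segment. So the claim gives $\mathcal E(f)\ge1/2-\varepsilon$. For unit vectors, a uniformly random hyperplane meets the segment with probability equal to their angle divided by $\pi$. So the claim also gives the distance bound in Section 4.1.

*Step 1: most images have controlled scores.* Put $r=|\iota-s+b|+|\iota-s+a|$. For any two distributions, $\mathbb E_P|\log(P/Q)|\le\mathrm{KL}(P\|Q)+2/e$. Hence $\mathbb E_{P'}r\le5$. We define three nonnegative functions of $x$, each with mean $O(1)$ under $U$.

- Let $w_1(x)=r(x,y_+)+\log(1/\rho)$. Its mean is bounded because $P'(x,y_+)\ge\rho(1-\rho)/N$. With $a_0=a(y_+)$, both $|b(x)-a_0|$ and $|s(x,y_+)-a_0|$ are at most $w_1(x)$.
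- Among the captions $(x,\eta)$, let $y_x$ minimize $\mathbb E[r\mid y]$, and let $w_2(x)$ be this minimum. Its mean is at most $5/\rho$.
- Take an Auerbach basis of the space $\{\theta\cdot f:\theta\in\mathbb R^k\}\subseteq L^1(U)$, that is, a basis whose vectors and coordinate functionals all have norm one. Let $w_3(x)$ be the sum of the absolute values of the basis functions at $x$. Its mean is at most $k$, and $|\theta\cdot f(x)|\le w_3(x)\,\mathbb E_U|\theta\cdot f|$ for all $\theta$.

Let $K=\log L$, and call $x$ *good* if all three values are at most $K$. By Markov's inequality, all but $o(N)$ images are good. Define
$$
\theta_x=g(y_x)-g(y_+),\qquad t(x',x)=f(x')\cdot\theta_x,\qquad u(x',x)=s(x',y_x)-a(y_x).
$$
By the definition of $a$,
$$
\sum_{x'}e^{u(x',x)}=N.\tag{3}
$$

Fix a good $x$. The law $p_{y_x}$ has mass at least $1/4$ at $x$ and at least $\eta_0/2$ at $\bar x$, and it dominates $U/\beta$. Therefore
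$$
r(x,y_x)\le4K,\qquad r(\bar x,y_x)\le2K/\eta_0,\qquad\mathbb E_Ur(\cdot,y_x)\le\beta K.
$$
Since $|u(\cdot,x)-\iota(\cdot,y_x)|\le r(\cdot,y_x)$ and $-L\le\iota(\cdot,y_x)\le\log N$, we get
$$
u(x,x)\ge\log(N/4)-4K,\qquad u(\bar x,x)\ge-L-2K/\eta_0,\qquad\mathbb E_U|u(\cdot,x)|\le kL+\beta K.\tag{4}
$$
Also $|a(y_x)-a_0|\le r(x,y_x)+w_1(x)\le5K$. So for every $x'$,
$$
|t(x',x)-u(x',x)|=|a(y_x)-s(x',y_+)|\le5K+w_1(x').\tag{5}
$$
In particular $\mathbb E_U|t(\cdot,x)|\le2\beta K$, and thus $|t(x',x)|\le2\beta K^2$ for good $x'$. Put $H_1=L^2/\eta_0$. From (3)–(5), for good $x,x'$ and large $\beta$,
$$
-\beta L\le t(x',x)\le L^2,\qquad t(x,x)\ge-L^2,\tag{6}
$$
and $t(\bar x,x)\ge-H_1$ whenever $\bar x$ is also good.

*Step 2: a hyperplane lowers the rank.* Suppose a hyperplane through the origin meets at least $2\varepsilon n$ segments. At least $\varepsilon n$ of them have two good endpoints. On each, write an intersection point as
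$$
z_x=\lambda_xf(x)+(1-\lambda_x)f(\bar x),
$$
naming the twins so that $\lambda_x\ge1/2$. Let $S$ be the set of these $x$.

The matrix $(z_{x'}\cdot\theta_x)_{x',x\in S}$ has rank at most $k-1$. Its entries lie in $[-\beta L,H_1]$, and its diagonal is at least $-H_1$. Lemma B.3 gives $S_1\subseteq S$ on which all entries are at least $-13H_1$, with
$$
|S_1|=\Omega\big((\beta\eta_0)^{-(k-3)/2}L^{-2}\,n\big).
$$
Since $\lambda_{x'}\ge1/2$ and $t(\bar x',x)\le L^2\le H_1$, it follows that $t\ge-28H_1$ on $S_1\times S_1$.

Apply Lemma B.3 again, now to $t$ on $S_1$, with $d=k$, $H=L^2$ and $R=28H_1$. We obtain $S_2\subseteq S_1$ on which $|t|\le13L^2$, with
$$
|S_2|=\Omega\big(\eta_0^{(k-2)/2}L^{-2}|S_1|\big).
$$

The rows of $t$ on $S_2\times S_2$ lie in a sup-norm ball of radius $13L^2$ in a space of dimension at most $k$. Cover this ball by $O(L^{2k})$ sets of diameter $1$. This gives $S_3\subseteq S_2$ whose rows differ by at most $1$, with
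$$
|S_3|=\Omega\big(L^{-2k}|S_2|\big)=\Omega\big((\beta\eta_0)^{1/2}L^{-7k/2-1}\big)=\Omega\big(L^{13k/2-1}\big).\tag{7}
$$

*Step 3: one caption matches too many images.* Fix $x\in S_3$. By (4) and (5), every $x'\in S_3$ satisfies
$$
u(x',x)\ge u(x,x)-1-12K\ge\log N-17K.
$$
Now (3) gives $|S_3|\le e^{17K}=L^{17}$. This contradicts (7), since $13k/2-1>18$ for $k\ge3$. The claim and the theorem follow. ∎

### B.4 Proof of Corollary 4.2

Apply Theorem 4.1 with $\varepsilon=1/5$. Its two distributions have no common $\gamma$-minimizer, since a probing error cannot be both at most $1/5$ and at least $3/10$. This gives the first assertion and $t(m)\le e^{-\beta_*/m}$.

Conversely, apply Theorem 3.2 with $\varepsilon=\gamma/4$, and let $\Gamma$ be its exponential factor. Suppose the tuple laws are within $\gamma/(4\Gamma)$. If $f$ and $f'$ are minimizers for $P$ and $P'$, then
$$
\mathcal L(f;P')\le\mathcal L(f;P)+\gamma/2\le\mathcal L(f';P)+\gamma/2\le\mathcal L(f';P')+\gamma.
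$$
So $f$ is a common $\gamma$-minimizer. Hence $t(m)\ge\gamma/(4\Gamma)$, and $\log\Gamma=O_{k,\gamma}((1+\beta/m)\log^6\beta)$. ∎

### B.5 Proof of Theorem 5.1

The image marginal of $P^{[m]}$ is $P_V$, and the conditional law given a bag is its empirical distribution $\hat p$. Generate the bag from a caption $y$, so that $\mathbb E[\hat p\mid y]=p_y$.

First apply Theorem 3.1 to $(f,P)$. Its function $\Psi$ is concave, so $\mathbb E\Psi(\hat p)\le\mathbb E\Psi(p_y)$. This gives $\mathcal L(f;P^{[m]})\le\mathcal L(f;P)$.

Next apply Theorem 3.1 to $(f,P^{[m]})$, and use its $\Psi$ and $\mathcal H$ from now on. Then
$$
\mathcal L(f;P)-\mathcal L(f;P^{[m]})\le\mathbb E[\Psi(p_y)-\Psi(\hat p)].\tag{8}
$$
By the form of the functions in $\mathcal H$,
$$
\Psi(p_y)-\Psi(\hat p)\le(\mathbb E_{p_y}-\mathbb E_{\hat p})\ell_0+2\beta\|\mathbb E_{p_y}f-\mathbb E_{\hat p}f\|.
$$
The first term has mean zero, and the second has mean at most $2\beta/\sqrt m$.

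For the other bound, let $R=18\beta$. In the sup norm, $\mathcal H$ has an $(R/m)$-net of size at most $(3m)^{k+2}$. For each $\ell$ in the net, the multiplicative Chernoff bound gives
$$
\Pr\Big[\sqrt{\mathbb E_{p_y}\ell}-\sqrt{\mathbb E_{\hat p}\ell}\ge v\ \Big|\ y\Big]\le e^{-mv^2/(2R)}\qquad(v>0).
$$
Passing from the net to $\mathcal H$ adds at most $2\sqrt{R/m}$ to this difference. A union bound and integration show that $\Delta=(\sqrt{\Psi(p_y)}-\sqrt{\Psi(\hat p)})_+$ satisfies
$$
\mathbb E\Delta^2=O\big(k\beta\log(3m)/m\big).
$$
If $\mathcal L(f;P^{[m]})\le1$, then $\mathbb E\Psi(\hat p)\le H=4+2k\log(5\beta)$. By Cauchy–Schwarz, (8) is at most $2\sqrt{H\,\mathbb E\Delta^2}+\mathbb E\Delta^2$. This is at most $\varepsilon$ for the stated $m$.

Finally, a minimizer $f$ of the bag objective has $\mathcal L(f;P^{[m]})\le0$. Under either condition on $m$, every normalized $f'$ therefore satisfies
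$$
\mathcal L(f;P)\le\mathcal L(f;P^{[m]})+\varepsilon\le\mathcal L(f';P^{[m]})+\varepsilon\le\mathcal L(f';P)+\varepsilon.\qquad∎
$$
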